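# Risk scoring with limited feedback: Calibration bounds for recidivism prediction under piecewise monotone drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A recidivism risk score is expected to be calibrated: of the people scored 0.7, about 70% should reoffend if released. But the score also influences who is released, and only released people produce feedback. Ensign et al. (2018) obtained $O(\sqrt T)$ regret for $T$ binary release decisions. They asked what happens with risk scores, and what happens when judges rarely release some kinds of inmate.

We determine the minimax calibration error, up to a factor $O(\log^2T)$, when outcomes are independent, the true risk drifts monotonically, and score $p$ leads to release with a known probability of order $(1-p)^\alpha$. The rate is $T^{3/5}$ for $0<\alpha\le 3/2$ and $T^{(5\alpha-3)/(7\alpha-3)}$ for larger $\alpha$. It is $T^{5/7}$ when nobody above a cutoff score is released. We also give matching bounds for drift with up to $T^{1/23}$ monotone pieces. For unrestricted sequences and a cutoff, the error lies between $\Omega(T^{8/11})$ and $O(T^{3/4})$. Finally, any learner whose release decisions have $O(\sqrt T)$ regret has calibration error $\Omega(T^{4/5})$ on some monotone sequence.

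**Keywords:** Calibration, partial monitoring, apple tasting, selective labels, recidivism prediction

## 1. Introduction

Risk assessment tools in criminal justice usually report a score, and a judge makes the decision. A standard argument for trusting the score is that it is *calibrated*, so that it can be read as a probability (Chouldechova, 2017).

Calibration is hard to maintain after deployment. The population changes, so the scores must be updated. A high score tends to keep a person in prison, so the data needed for the update is missing where scores are high.

Ensign et al. (2018) studied this feedback problem for binary decisions. They identified it with apple tasting, and suggested that random assignment of judges could supply the exploration that apple tasting needs. They left open how to treat feedback that depends on a risk score, and how much is lost when most judges refuse to release certain inmates. We study both questions, with calibration as the goal.

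**The problem.** We consider the following task, which Section 4 makes precise.

**Definition 1 (Risk Scoring)** *Give each of $T$ successive inmates a score in $[0,1]$. The score determines the probability of release, and the outcome is seen only on release. The scores should be calibrated over all inmates, released or not.*

**Contributions.** Suppose that score $p$ leads to release with a known probability of order $(1-p)^\alpha$, where $\alpha=\infty$ stands for a hard cutoff. Suppose also that outcomes are independent and that the true risk has at most $r$ monotone pieces. Put $\beta=\min\{1/\alpha,2/3\}$. For $1\le r\le T^{(1-\beta)/(11-5\beta)}$, we show that the minimax calibration error is

$$T\left(\frac{r}{T^2}\right)^{1/(7-3\beta)}$$

up to a factor $O(\log^2T)$ (Theorems 6 and 10). The upper bound comes from an explicit algorithm that knows $T$ and $r$. For a single monotone trend, the results are as follows, ignoring logarithms.

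| Release rule | Calibration error |
|---|---|
| Everyone is released | at most $T^{1/2}$ |
| Fair coin, or $0<\alpha\le3/2$ | $T^{3/5}$ |
| $3/2<\alpha<\infty$ | $T^{(5\alpha-3)/(7\alpha-3)}$ |
| Hard cutoff | $T^{5/7}$ |

Next, we measure the cost of adding calibrated scores to the regret guarantee of Ensign et al. Let the learner choose releases freely, with a regret budget $R$ between $\sqrt T$ and $T/64$. Under monotone drift, the best calibration error is $TR^{-2/5}$, up to logarithms in the error and a constant factor in the budget (Theorem 11). In particular, $O(\sqrt T)$ regret forces error $\Omega(T^{4/5})$.

Finally, for unrestricted sequences and a hard cutoff we prove bounds of $\Omega(T^{8/11})$ and $O(T^{3/4})$ (Theorem 12). These do not match. The lower bound does exceed the $O(T^{2/3})$ error achievable on every sequence with full feedback.

## 2. Related Work

Apple tasting is due to Helmbold et al. (2000), and Lakkaraju et al. (2017) study the same censoring under the name *selective labels*. Every learnable finite partial monitoring game has regret $O(T^{2/3})$ (Bartók et al., 2014). That classification does not apply here, because calibration error is not a sum of per-round losses and the number of useful scores grows with $T$. Perchet (2011) uses calibration as a tool for minimizing internal regret under partial monitoring. We know of no published minimax rates for calibration when feedback depends on the score.

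With full feedback, Foster and Vohra (1998) and Hart (2022) give error $O(T^{2/3})$. Qiao and Valiant (2021) proved a lower bound of $\Omega(T^{0.528})$. Dagan et al. (2025) improved the two bounds to $O(T^{2/3-c})$, for some $c>0$, and $\Omega(T^{0.54389})$. Further work on this exponent includes Dai and Fishelson (2026) and the preprints arXiv:2612.20611, 2612.26869 and 2612.31356. Liu et al. (2026) study calibration in non-stationary environments, also with full feedback.

The closest work to our lower bound is that of Qiao and Valiant. They use epochs and early stopping, and observe that $k$ epochs suggest a bound of $\min\{T/k^2,\sqrt{Tk}\}$, which peaks at $T^{3/5}$. They also explain why that argument fails: a forecaster can *cover up* past errors with later predictions. In our setting it cannot cover up the errors it has not seen. Oblivious random schedules, and the deliberate creation of errors that are cancelled later, appear in Dagan et al. Forcing accurate predictions and then charging for noise is also the plan of the multicalibration lower bounds of Collina et al. (2026). Our hidden signs follow Assouad's method, and our importance weighting follows label-efficient prediction (Cesa-Bianchi et al., 2005).

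## 3. Background

In round $t$, the outcome $y_t\in\{0,1\}$ records whether the inmate would reoffend if released. Let $Z_t\in\{0,1\}$ indicate release. The learner sees $Z_t$, and sees $y_t$ only if $Z_t=1$.

**Regret.** A mistake is a release with $y_t=1$ or a detention with $y_t=0$. Regret is the number of mistakes minus the number made by the better of "always release" and "always keep". A learner that chooses $Z_t$ can achieve expected regret $O(\sqrt T)$ on every outcome sequence (Ensign et al., 2018, Lemma 8, via Antos et al., 2013).

**Calibration.** For scores $p_1,\dots,p_T$, the *residual* at $p$ and the *calibration error* are

$$D_p=\sum_{t:\,p_t=p}(y_t-p),\qquad \mathrm{Cal}=\sum_p|D_p|.$$

We write $\mathcal E=\mathbb E[\mathrm{Cal}]$. Changing one score changes $\mathrm{Cal}$ by at most 2.

We will use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $e^\lambda$ with probability at most $e^{-\lambda}$.

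## 4. Modeling Risk Scores

In round $t$ the learner chooses $p_t\in[0,1]$ from its past observations and private randomness. A fresh coin then releases the inmate with probability $\pi(p_t)$. The *release curve* $\pi$ is known. If judges act on the score and are assigned uniformly at random, $\pi$ is the average of their release probabilities.

**Definition 2 (Tail exponent)** *The curve $\pi$ has tail exponent $\alpha\in(0,\infty)$ if $c_1(1-p)^\alpha\le\pi(p)\le c_2(1-p)^\alpha$ for all $p$ and some $c_1,c_2>0$. It has tail exponent $0$ if $0<c_1\le\pi\le c_2<1$. It has tail exponent $\infty$ if $\pi(0)>0$ and, for some $\tau<1$, $\pi(p)=0$ whenever $p>\tau$.*

An adversary fixes *risks* $\theta_1,\dots,\theta_T\in[0,1]$ in advance, and the outcomes are independent with $\Pr[y_t=1]=\theta_t$.

**Definition 3 (Trends)** *A risk sequence has $r$ trends if the rounds can be split into at most $r$ intervals, on each of which it is nondecreasing or nonincreasing.*

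The learner knows $T$ and $r$, but not the intervals or their directions. Let $\mathrm{Cal}^*(T,r)$ be the minimax value of $\mathcal E$ over sequences with $r$ trends. Taking $r=T$ allows every fixed outcome sequence. Throughout, $T$ is sufficiently large, and constants may depend on $\pi$ but not on $T$ or $r$.

Put $\beta=\min\{1/\alpha,2/3\}$, with $\beta=2/3$ if $\alpha=0$. Our target rate and range are

$$\epsilon=(r/T^2)^{1/(7-3\beta)},\qquad 1\le r\le T^{(1-\beta)/(11-5\beta)}. \tag{1}$$

The range always includes $r\le T^{1/23}$. Rearranging (1) gives

$$T=\sqrt r\,\epsilon^{-(7-3\beta)/2},\qquad r^3\le\epsilon^{\beta-1},\qquad T^{-2/5}\le\epsilon\le T^{-3/11}. \tag{2}$$

## 5. A Lower Bound for Risk Scoring

We construct a random risk sequence on which a calibrated learner must use many different scores. We then show that it sees too few outcomes to get all of them right. Lemmas 4 and 5 also cover a learner that chooses $Z_t$ itself.

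**The construction.** Fix $\delta\in(0,1/4]$ and an integer $K\ge r$ with $n=rK\le T$. Split $[1-\delta,1-\delta/2]$ into $n$ cells of width $\Delta=\delta/(2n)$, with midpoints $\mu_1<\dots<\mu_n$. Split time into $n$ *epochs*, each of length between $T/(2n)$ and $2T/n$.

Draw $I$ uniformly from $\{1,\dots,r\}$ and $J_1,\dots,J_r$ uniformly from $\{1,\dots,K\}$, all independently. The *schedule* $v_1,\dots,v_n$ assigns a level to each epoch. It starts with $I$ blocks, where block $i$ is

$$iK,\ iK-1,\ \dots,\ iK-J_i+1.$$

These epochs are *active*. The schedule then repeats its last level until the end. No level has more than one active epoch. The expected number of active epochs is $(r+1)(K+1)/4\ge n/4$.

Draw independent uniform signs $\sigma_1,\dots,\sigma_n\in\{-1,1\}$. For a round $t$ in epoch $j$, set

$$q_t=\mu_{v_j},\qquad \theta_t=q_t+\xi\sigma_{v_j},\qquad \xi=\frac{\Delta}{128K}=\frac{\delta}{256\,rK^2}.$$

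Since $2\xi<\Delta$, the risks lie in $[1-\delta,1-\delta/2]$ and have $r$ trends. Expectations in this section include these draws, so a lower bound on $\mathcal E$ holds for some fixed risk sequence.

**An Illustration.** With $r=3$, $K=4$, $I=3$ and $(J_1,J_2,J_3)=(2,4,1)$, the schedule is

$$4,3\ \mid\ 8,7,6,5\ \mid\ 12\ \mid\ 12,12,12,12,12.$$

A learner might score too low in one epoch, planning to cancel the error after the risk steps down. But each block may end before its next step, and the risk never comes back. Scoring too high is unsafe as well, because each block may be the last.

**Lemma 4** *Every learner satisfies $\mathbb E\sum_t|q_t-p_t|\le 2K(\mathcal E+\xi T)$.*

**Proof** We build a test function $\phi$ that depends only on the schedule. Fix $p\in[0,1]$. Let $s_j=1$ if $\mu_{v_j}>p$ and $s_j=-1$ otherwise. Let $\mathcal G_j$ be generated by $v_1,\dots,v_j$, and for $j<n$ put $\chi_j=\Pr[s_{j+1}\ne s_j\mid\mathcal G_j]$.

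Whenever $\chi_j>0$, we define an event $A_j\in\mathcal G_{j+1}$ that fixes the sign forever.

- If $s_j=1$, the sign can change only through a step down. Let $A_j$ be the event that epoch $j$ ends its block. This has conditional probability at least $1/K$, and after it every level is at least $v_j$.
- If $s_j=-1$, the sign can change only through a jump to a new block. Let $A_j$ be the event that epoch $j$ ends the last block. Given that the current block ends, it is the last with probability at least $1/r\ge1/K$.

In both cases $\chi_j\le(K-1)\Pr[A_j\mid\mathcal G_j]$. Set

$$\psi_j=\frac{2s_j\chi_j\mathbf 1[A_j]}{\Pr[A_j\mid\mathcal G_j]},\qquad \phi(p)=s_n+\sum_{j<n}\psi_j,$$

with $\psi_j=0$ when $\chi_j=0$. If $\psi_j\ne0$, then all later $\chi_l$ vanish and all later $s_l$ equal $s_j$. So at most one $\psi_j$ is nonzero, and $|\phi(p)|\le2K$.

We have $\mathbb E[\psi_l\mid\mathcal G_l]=2s_l\chi_l=\mathbb E[s_l-s_{l+1}\mid\mathcal G_l]$. Telescoping over $l\ge j$ gives

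$$\mathbb E[\phi(p)\mid\mathcal G_j]=s_j+\sum_{l<j}\psi_l.$$

A nonzero term in the last sum has sign $s_j$. Hence

$$\mathbb E[\phi(p)\mid\mathcal G_j]\,(\mu_{v_j}-p)\ge|\mu_{v_j}-p|\quad\text{for every }p.$$

For $t$ in epoch $j$, the score $p_t$ is independent of the schedule given $\mathcal G_j$. Therefore $\mathbb E[\phi(p_t)(q_t-p_t)]\ge\mathbb E|q_t-p_t|$. Also $\mathbb E[\phi(p_t)(y_t-\theta_t)]=0$ and $|\theta_t-q_t|=\xi$. Summing over rounds,

$$2K\mathcal E\ \ge\ \mathbb E\sum_t\phi(p_t)(y_t-p_t)\ \ge\ \mathbb E\sum_t|q_t-p_t|-2K\xi T. \qquad\blacksquare$$

So a calibrated learner mostly uses different scores for different levels. Each level then contributes its own hidden error.

**Lemma 5** *Let $\Lambda=\mathbb E\sum_tZ_t$ and $0<\kappa\le1$. Assume one of the following.*

*(i) Releases follow a curve with $\pi\le1-\kappa$ on $[1-\delta,1]$.*

*(ii) The learner chooses releases, $\kappa=1/2$ and $\Lambda\le T/32$.*

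*If $\Lambda\le\kappa^2r^3K^5/\delta$, then $\mathcal E\ge 2^{-13}\kappa\,\delta T/(rK^2)$.*

**Proof** The claimed bound equals $\kappa\xi T/32$, so we may assume $\mathcal E\le\xi T$. Call a round *accurate* if its epoch is active and $|p_t-q_t|<\Delta/2$.

Lemma 4 gives $\mathbb E\sum_t|q_t-p_t|\le\Delta T/32$. So in expectation at most $T/16$ rounds have $|p_t-q_t|\ge\Delta/2$, while at least $T/8$ rounds lie in active epochs. The expected number of accurate rounds is thus at least $T/16$. Let $m_v$ count the accurate rounds at level $v$ with $Z_t=0$. Under either assumption,

$$m_v\le 2T/n,\qquad \mathbb E\sum_vm_v\ge\kappa T/16. \tag{3}$$

Let $\mathcal H$ consist of the schedule, the learner's randomness and everything the learner observes. As a function of $\sigma$, its likelihood is proportional to a product of Bernoulli factors, one per release. So the signs are independent given $\mathcal H$, and the same holds at every earlier time. Given $\mathcal H$ and $\sigma$, each unobserved outcome still has mean $\theta_t$. Put $\bar\sigma_v=\mathbb E[\sigma_v\mid\mathcal H]$.

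Take a score $p$ in the interior of cell $v$. Let $m$ be the number of unobserved rounds at level $v$ with that score. Then

$$\mathbb E[D_p\mid\mathcal H,\sigma]=U+\xi m\sigma_v,$$

where $U$ does not depend on $\sigma_v$. We have $|U+\xi m|+|U-\xi m|\ge2\xi m$, and each value of $\sigma_v$ has conditional probability at least $(1-|\bar\sigma_v|)/2$. By Jensen's inequality, $\mathbb E[|D_p|\mid\mathcal H]\ge\xi m(1-|\bar\sigma_v|)$. Summing over scores,

$$\mathcal E\ge\xi\,\mathbb E\sum_vm_v(1-|\bar\sigma_v|). \tag{4}$$

To bound $\bar\sigma_v$, reveal the schedule and the learner's randomness first, and then the observations in order. The posterior mean of $\sigma_v$ is a martingale that starts at 0 and moves only on a release at level $v$. Since $y_t$ is binary, such a move has conditional variance

$$\frac{\operatorname{Cov}(\sigma_v,y_t)^2}{\operatorname{Var}(y_t)}\le\frac{\xi^2}{\delta/4},$$

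where the moments are conditional on the past. Thus $\sum_v\mathbb E\bar\sigma_v^2\le4\xi^2\Lambda/\delta$. By (3) and Cauchy–Schwarz,

$$\mathbb E\sum_vm_v|\bar\sigma_v|\le\frac{2T}{n}\sqrt{\frac{4n\xi^2\Lambda}{\delta}}=\frac T{64}\sqrt{\frac{\Lambda\delta}{r^3K^5}}\le\frac{\kappa T}{64}.$$

Substituting this and (3) into (4) gives $\mathcal E\ge\kappa\xi T/32$. ∎

It remains to place the construction where releases are scarce.

**Theorem 6** *If $\pi$ has tail exponent $\alpha\in[0,\infty]$ and (1) holds, then $\mathrm{Cal}^*(T,r)=\Omega(\epsilon T)$.*

**Proof** Choose constants $\delta_0\in(0,1/4]$ and $\kappa>0$ with $\pi\le1-\kappa$ on $[1-\delta_0,1]$. If $\alpha=\infty$, also require $1-2\delta_0>\tau$ and put $c_2=1/(1-\tau)$. Choose $C\ge1$ with $\kappa^2C^5\ge\max\{1,3c_2\}$.

Let $u=1$ if $\alpha\le3/2$ and $u=\epsilon^\beta$ otherwise. Set

$$\delta=\delta_0u,\qquad K=\left\lceil C\sqrt{u/(r\epsilon)}\right\rceil.$$

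By (2), $u/\epsilon\ge r^3$. Hence $K\ge r$ and $n\le rK^2\le4C^2u/\epsilon\le T$. Lemma 5(i) then gives $\mathcal E\ge2^{-15}\kappa\delta_0C^{-2}\epsilon T$, provided that

$$\Lambda\le\kappa^2C^5\sqrt r\,u^{3/2}\epsilon^{-5/2}. \tag{5}$$

If $\alpha\le3/2$, the right side equals $\kappa^2C^5T$, so (5) holds.

If $\alpha>3/2$, the right side equals $\kappa^2C^5\epsilon T$. We may assume $\mathcal E\le\epsilon T$. For $p\ge1-2\delta$ we have $\pi(p)\le c_2\epsilon$. For $p<1-2\delta$ we have $\pi(p)\le c_2(1-p)\le2c_2(\theta_t-p)$. Therefore

$$\Lambda\le c_2\epsilon T+2c_2\,\mathbb E\sum_{p<1-2\delta}D_p\le3c_2\epsilon T,$$

and (5) holds again. ∎

## 6. An Algorithm for Risk Scoring

We first work in a more general setting. Proposing score $p$ reveals the outcome with a known probability $\rho(p)>0$, independently of the outcome. Here $Z_t$ indicates that the outcome is revealed.

Until Theorem 10, $\epsilon\in[1/T,1]$ is a free parameter. Put $z(p)=1-p+\epsilon$ and $w(p)=z(p)/\rho(p)$. We use two conditions, each required for all $p$ and some constant $C_0\ge1$:

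$$w(p)\le V:=C_0\epsilon^2T/r^2, \tag{6}$$

$$w(p)\le C_0\epsilon^2T\sqrt{\frac{\epsilon}{r\,z(p)}}. \tag{7}$$

Constants in Lemmas 7 and 9 depend only on $C_0$.

### 6.1. An observable form of the error

The residuals $D_p$ are hidden, but the learner can compute

$$\hat d_t=\frac{Z_t(y_t-p_t)}{\rho(p_t)},\qquad \hat D_p=\sum_{t:\,p_t=p}\hat d_t.$$

We will keep $\sum_p|\hat D_p|$ small while using few distinct scores.

Suppose the risk is rising. An error from scoring too high can be cancelled once the risk passes that score, but an error from scoring too low is permanent. The algorithm is therefore a binary search that tolerates large errors of the first kind and only small errors of the second. When the data contradict a rising risk, it restarts in the opposite direction.

Set $\lambda=3\ln T$ and $B=2C_0\lambda\epsilon T/r$. Under (6),

$$B^2\ge\lambda VT,\qquad 1\le\frac1{\rho(p)}\le\frac V\epsilon\le\frac B{2\lambda}. \tag{8}$$

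All variables in the following procedure are local to the call.

> **Search**$(\ell,p)$
>
> 1. Set $s=\operatorname{sign}(p-\ell)$, $g_0=|p-\ell|$, and the *account* $a=0$.
> 2. Set the *gap* $g=|p-\ell|$. Run a *stint*: propose $p$ for $\lceil B/g\rceil$ rounds, adding $s\hat d_t$ to $a$ after each.
>    - If $a>8\lambda V/g_0$, **return** at once.
>    - If $a$ is more than $6B$ below its value at the start of the stint, **abort** all open calls at once.
> 3. Take the integer $k$ with $g/6<2^{-k}\le g/3$. Let $p'$ be a multiple of $2^{-k}$ in the closed middle third of the interval between $\ell$ and $p$. Call **Search**$(\ell,p')$.
> 4. Set $\ell\leftarrow(\ell+p')/2$ and go to step 2.

The algorithm alternates between the *root calls* Search$(0,1)$ and Search$(1,0)$, switching at each abort, until round $T$. The rounds spent in one root call and its descendants form a *phase*. All calls in a phase have the same sign $s$. A root call never returns, because its account never increases.

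Consider a non-root call with score $p$, created after a stint with gap $g$. The choice of the middle third and (6) give

$$g/3\le g_0\le2g/3,\qquad 1-p\ge g_0/2,\qquad 1/\rho(p)\le2V/g_0. \tag{9}$$

**Lemma 7** *If (6) holds and the risk has $r$ trends, then $\mathbb E\sum_p|\hat D_p|=O(\epsilon T\log^2T)$.*

**Proof** For $y\in\{0,1\}$,

$$(y-p)^2\le2(1-p)-(y-p). \tag{10}$$

Write $d_t=\theta_t-p_t$, and let $\mathbb E_t$ condition on the past. For $|\eta|\le\rho(p_t)/2$, combining (6), (10) and $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\ln\mathbb E_t\,e^{\eta\hat d_t}\le\eta d_t+\tfrac12|\eta d_t|+2\eta^2V. \tag{11}$$

*False returns.* Call a return false if $sd_t\le-g_0/2$ in every round of that call's own stints. Take $\eta=sg_0/(8V)$, which is admissible by (9). In such rounds the right side of (11) is at most 0. So $\exp(g_0a/(8V))$ is a supermartingale when stopped just before the first such condition fails. By Ville's inequality, a given call returns falsely with probability at most $e^{-\lambda}$.

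*False aborts.* Call an abort false if $sd_t\ge-g$ in every round of the aborting stint. Take $\eta=-s\lambda/B$, which is admissible by (8). Let $Y_m$ be the fall in the account after $m$ rounds of the stint. By (11), with the same kind of stopping,

$$\exp\left(\frac{\lambda Y_m}{B}-\frac{3\lambda mg}{2B}-\frac{2\lambda^2Vm}{B^2}\right)$$

is a supermartingale. We have $mg\le B+1\le2B$ and $m\le T$. So $Y_m>6B$ makes the exponent exceed $6\lambda-3\lambda-2\lambda=\lambda$. A given stint therefore aborts falsely with probability at most $e^{-\lambda}$.

At most one call and one stint start in each round. So with probability at least $1-2T^{-2}$, no return or abort is false. Since $\sum_p|\hat D_p|\le TB$ always, the remaining event contributes at most $2B/T$ to the expectation. From now on we assume that no return or abort is false.

*There are at most $2r$ phases.* Suppose $s\theta_t$ is nondecreasing throughout a phase. We claim that $s\theta_t\ge s\ell$ during every stint of that phase. This holds for the initial value of $\ell$, and a child inherits its parent's value. When Search$(\ell,p')$ returns, one of its rounds had $s\theta_t>s(\ell+p')/2$. By monotonicity, step 4 preserves the claim. It follows that $sd_t\ge-g$ in every round, and the phase does not abort.

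So every aborted phase contains consecutive rounds with $s(\theta_{t+1}-\theta_t)<0$. Choose one such increment per aborted phase. Their signs alternate, so at most one lies inside each monotone interval. At most $r-1$ lie between intervals. Hence at most $2r-1$ phases abort.

*Summing the accounts.* The sum $\sum_p|\hat D_p|$ is at most the sum of the final values of $|a|$ over all calls.

A positive account belongs to a non-root call. By (9), it is at most $8\lambda V/g_0+1/\rho(p)\le10\lambda V/g_0$. Each non-root call follows a different completed stint, of length at least $B/(3g_0)$. So $\sum1/g_0\le3T/B$ over these calls, and the positive accounts total at most $30\lambda VT/B\le30B$.

A negative account belongs to a call that is open when its phase ends. For one phase, list the stints of these calls in time order. Each gap is at most $5/6$ of the previous one, because step 4 moves $\ell$ by at least $g/6$ and a child starts with gap at most $2g/3$. Every listed stint except possibly the last was completed, so its gap is at least $B/T\ge1/T$. The list therefore has $O(\log T)$ entries. Each stint lowers an account by at most $6B+1/\rho(p)\le7B$.

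Over all phases, the total is $O(rB\log T)=O(\epsilon T\log^2T)$. ∎

With full feedback, $\hat D_p=D_p$. For $r\le\sqrt T$, taking $\epsilon=r/\sqrt T$ and $C_0=2$ in Lemma 7 gives error $O(r\sqrt T\log^2T)$. This is the first row of the table in Section 1.

### 6.2. From observable error to true error

With limited feedback, every score in use carries its own sampling error. We therefore count the scores.

**Lemma 8** *For every $x\ge\epsilon$, the algorithm proposes at most $10\sqrt{rx/\epsilon}$ distinct scores with $1-p\le x$.*

**Proof** Let $g^*=\sqrt{xB/T}$. Scores created after a stint with gap at least $g^*$ are multiples of the smallest power of two that exceeds $g^*/6$. At most $1+6x/g^*$ of them have $1-p\le x$.

Every other non-root score follows a completed stint of length at least $B/g^*$, so there are at most $Tg^*/B$ of those. With the two root scores, the total is at most $3+7\sqrt{xT/B}$. Finally, $T/B\le r/\epsilon$ and $rx/\epsilon\ge1$. ∎

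**Lemma 9** *If (6) and (7) hold and the risk has $r$ trends, the proposed scores have $\mathcal E=O(\epsilon T\log^2T)$.*

**Proof** By Lemma 8, at most $10\sqrt{r2^{k+1}}$ proposed scores have $z(p)\in[2^k\epsilon,2^{k+1}\epsilon)$. By (7), each has $w(p)\le C_0\epsilon^2T/\sqrt{r2^k}$. There are $O(\log T)$ relevant values of $k$. So the sum of $w(p)$ over distinct proposed scores never exceeds a fixed number $W=O(\epsilon^2T\log T)$.

All scores are dyadic rationals, so the sums below are countable. For fixed $p$, the difference $X_p=D_p-\hat D_p$ is a sum of martingale differences. If $p$ is proposed $N_p$ times, (10) gives

$$\mathbb EX_p^2\le\frac{\mathbb E\sum_{t:\,p_t=p}(y_t-p)^2}{\rho(p)}\le\frac{\mathbb E\left[2(1-p)N_p+|D_p|\right]}{\rho(p)}.$$

Hence $\sum_p\mathbb EX_p^2/w(p)\le2T+\mathcal E/\epsilon$. Since $X_p=0$ for scores never proposed, Cauchy–Schwarz gives

$$\mathbb E\sum_p|X_p|\le\sqrt{W(2T+\mathcal E/\epsilon)}\le\frac W{2\epsilon}+\epsilon T+\frac{\mathcal E}2.$$

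Now use $\mathcal E\le\mathbb E\sum_p|\hat D_p|+\mathbb E\sum_p|X_p|$, apply Lemma 7, and rearrange. ∎

We can now match Theorem 6.

**Theorem 10** *If $\pi$ has tail exponent $\alpha\in[0,\infty]$ and (1) holds, then $\mathrm{Cal}^*(T,r)=O(\epsilon T\log^2T)$.*

**Proof** Run the algorithm, but independently replace each proposed score by 0 with probability $\epsilon$. This adds at most $2\epsilon T$ to the expected error. A proposal $p$ now reveals the outcome with probability

$$\rho(p)=\epsilon\pi(0)+(1-\epsilon)\pi(p).$$

Write $z=z(p)\le2$. We claim that, for a constant $c>0$,

$$\rho(p)\ge c\max\{\epsilon^{1-\beta}z,\ \epsilon^{1-3\beta/2}z^{3/2}\}.$$

If $\beta=0$, this follows from $\rho\ge\epsilon\pi(0)$. Otherwise $\pi(p)\ge c_1(1-p)^{1/\beta}$, so $\rho(p)\ge c\max\{\epsilon,z^{1/\beta}\}$. Both terms in the claim are weighted geometric means of $\epsilon$ and $z^{1/\beta}$, because $3\beta/2\le1$. This proves the claim, and so

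$$w(p)\le c^{-1}\min\{\epsilon^{\beta-1},\ \epsilon^{3\beta/2-1}z^{-1/2}\}.$$

By (2), $\epsilon^2T=\sqrt r\,\epsilon^{3(\beta-1)/2}$ and $r^3\le\epsilon^{\beta-1}$. The first term of the minimum is therefore at most $\epsilon^2T/r^2$, and the second equals $\epsilon^2T\sqrt{\epsilon/(rz)}$. Thus (6) and (7) hold, and Lemma 9 applies. ∎

## 7. Consequences for Recidivism Prediction

### 7.1. Regret versus calibration

We return to the apple tasting setting of Ensign et al., where the learner decides who is released. It now also publishes a score, which need not agree with its decision. Exploration then costs mistakes, but no longer requires distorted scores.

**Theorem 11** *Suppose the learner chooses both scores and releases. Let $\sqrt T\le R\le T/64$ and $1\le r\le R^{1/8}$, and put $\epsilon=(r/R^2)^{1/5}$.*

*(a) If its expected regret is at most $R$ on all sequences with $r$ trends, then $\mathcal E=\Omega(\epsilon T)$ on one of them.*

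*(b) Some learner has expected regret $O(R)$ and $\mathcal E=O(\epsilon T\log^2T)$ on all of them.*

**Proof** The assumptions give $R=\sqrt r\,\epsilon^{-5/2}$ and $r^3\le1/\epsilon\le T^{2/5}$.

For (a), use the construction of Section 5 with $\delta=1/4$ and $K=\lceil2/\sqrt{r\epsilon}\rceil$. Then $K\ge r$ and $n\le rK^2\le16/\epsilon\le T$. All risks are at least $3/4$, so comparison with "always keep" gives

$$R\ge\mathbb E\sum_tZ_t(2y_t-1)\ge\Lambda/2.$$

Hence $\Lambda\le T/32$ and $\Lambda\le32R\le r^3K^5$. Lemma 5(ii) gives $\mathcal E=\Omega(\epsilon T)$.

For (b), make decisions with an $O(\sqrt T)$-regret algorithm. In addition, release each inmate by an independent lottery with probability $R/T$. The decision algorithm ignores the extra feedback, and the lottery adds at most $R$ expected mistakes.

Compute scores as in Section 6, using only the lottery rounds, so that $\rho\equiv R/T$. Then $w(p)=z(p)\,\epsilon^2T\sqrt{\epsilon/r}$. Since $z(p)\le2$ and $\epsilon\le r^{-3}$, conditions (6) and (7) hold with $C_0=3$. Apply Lemma 9. ∎

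With $r=1$ and $R=\Theta(\sqrt T)$, the best calibration error is $T^{4/5}$ up to logarithms.

### 7.2. Unrestricted sequences

We now return to release curves and drop the restriction on trends.

**Theorem 12** *If $\pi$ has tail exponent $\alpha\in[0,\infty]$, then $\mathrm{Cal}^*(T,T)$ is $\Omega(T^{(8-5\beta)/(11-5\beta)})$ and $O(T^{3/4})$. The lower exponent exceeds $2/3$ when $\alpha>5/2$, and equals $8/11$ for a hard cutoff.*

**Proof** The lower bound is Theorem 6 with the largest integer $r$ allowed by (1).

The upper bound adapts Hart's argument. Restrict scores to multiples of $1/m$, where $m=\lceil T^{1/4}\rceil$. The game between deterministic learners and outcome sequences is then finite. By the minimax theorem, it suffices to handle each known distribution on outcome sequences.

In each round, issue score 0 with probability $1/m$. Let $Z'_t$ indicate that this happens and the inmate is released. These indicators are independent of each other and of the outcomes, with mean $\gamma=\pi(0)/m$. Let $\mathcal F_t$ be generated by $(Z'_i,Z'_iy_i)_{i\le t}$, and put $f_t=\mathbb E[y_t\mid\mathcal F_{t-1}]$. Propose $f_t$ rounded to the grid, and issue this proposal whenever it is not replaced by 0.

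Write

$$y_t-f_t=\frac{Z'_t}{\gamma}(y_t-f_t)+\left(1-\frac{Z'_t}{\gamma}\right)(y_t-f_t).$$

The first term is a martingale difference for $\mathcal F_t$. The second is one for $\mathcal F_t$ enlarged by the whole outcome sequence. Each has second moment at most $1/\gamma$, and the proposal is predictable in both filtrations. Summing each term by proposed score and applying Cauchy–Schwarz gives

$$\mathcal E\le\frac{2T}m+\frac Tm+2\sqrt{\frac{(m+1)T}{\gamma}}=O(T^{3/4}),$$

where the first two terms pay for replacement and rounding. ∎

**Policy Implications.** Ensign et al. single out the case where random assignment releases each inmate with probability near $1/2$. For calibration under monotone drift, much less is needed. Any tail exponent up to $3/2$ gives the same rate as a fair coin. This includes a pool of judges whose cutoffs are uniform on $[0,1]$, for which $\alpha=1$. Beyond $3/2$, the rate worsens continuously. A fixed finite bench whose judges all have cutoffs below 1 has the same exponent as a single such judge.

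Random assignment also has a limit. Even the fair coin gives error $T^{3/5}$, whereas full feedback gives about $\sqrt T$. And by Theorem 11, an agency that wants calibration error substantially below $T^{4/5}$ must accept more wrong releases than the $\sqrt T$ regret guarantee allows.

## 8. Discussion

Two gaps remain. Theorems 6 and 10 differ by a factor $\log^2T$. Beyond the range (1), the optimal exponent is open: for a hard cutoff and unrestricted sequences, we only place it in $[8/11,3/4]$. The sign-preservation methods of Dagan et al. are a natural tool for narrowing this interval.

Our algorithm needs the release curve and a bound on the number of trends, and it would be useful to learn both. The model also assumes that judges act on the score alone. A real judge may know things that the score does not reflect, so that release is correlated with the outcome. The estimates $\hat d_t$ are then biased, and a different method would be needed.
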